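# Sliding-Window Sample Reuse Can Make the Forward Propagation of State Distributions Exponentially Unstable

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory-based policy optimization needs the state distribution of the current policy at every time-step. For the MOTO algorithm, Akrour et al. proposed to propagate a Gaussian estimate forward in time, reweighting old rollouts with the estimates stored at earlier iterations. They found that the weights degenerate at late time-steps and turned to a heuristic. In this article we analyze that estimator when all state distributions are exactly Gaussian and the sequence of policies is fixed in advance. Suppose that the last $K\ge3$ iterations are reused. For every KL step-size we give a stable scalar linear system on which, after $KT$ iterations, a fixed accuracy requires a number of rollouts exponential in the horizon $T$. We determine the exponential rate exactly. We then show that, on a static system, no weighting of $K$ iterations brings the asymptotic variance at time-step $t$ below $1-e^{-t/K}$ times its value without reuse. Finally, we show that the instability comes from the shape of the window. With geometric forgetting, a number of rollouts polylogarithmic in $T$ suffices for arbitrary dynamics with Gaussian state distributions.

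## 1. Introduction

Policy search on physical systems can afford few rollouts per iteration, so it reuses those of earlier iterations. MOTO (Akrour et al., 2018) does so by importance sampling over state-action pairs. This avoids products of likelihood ratios along a trajectory, but it requires the state distribution of each policy at each time-step. The same distributions define the KL constraint of the policy update, and the monotonic improvement theorem of that paper treats them as known Gaussians.

Section 4.3.1 of Akrour et al. estimates these distributions recursively. The estimate at time-step $t$ gives importance weights, and a weighted Gaussian fit gives the estimate at $t+1$. The denominator of the weights is a mixture of stored distributions from earlier iterations, which their Section 4.2.2 truncates to the last $K$. One would expect this scheme to be safe: the weights are bounded, the current rollouts are among the data, and related forward recursions have errors polynomial in the horizon (Xie et al., 2019; van der Laan and Kallus, 2026). However, the stored distributions are themselves outputs of the recursion. Errors therefore travel across iterations as well as across time-steps.

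We determine the effect of this feedback for exactly Gaussian state distributions and policies fixed in advance.

- **A sliding window can cost exponentially many rollouts** (Sec. 4). For every $K\ge3$ and every step-size there is a scalar linear system and an explicit $r>1$ with the following property. After at least $KT$ iterations, $r^{2T}/\sqrt T$ rollouts per iteration leave a constant error, while a constant multiple of $r^{2T}$ suffices. For long windows and slow systems, $r^2>1.5$.
- **Reuse stops helping after about $K$ time-steps** (Sec. 5). On a static system with identical policies, this holds however the last $K$ iterations are weighted.
- **Geometric forgetting is stable** (Sec. 6). It needs a number of rollouts polynomial in the state dimension and the memory, and polylogarithmic in the horizon. The dynamics may be arbitrarily non-linear. Keeping all iterations is a special case, with memory equal to their number.

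The two lower bounds concern this family of estimators, not all estimators. We do not claim that they account for the particular experiments of Akrour et al.

## 2. Notation

Consider a Markov Decision Process with states $s_0,\dots,s_T\in\mathbb R^d$. At iteration $j=1,\dots,n$, a time-dependent linear-Gaussian policy $\pi^j$ generates $M$ rollouts. The policies are fixed in advance and all rollouts are independent. The state distribution of $\pi^j$ at time-step $t$ is $\rho^j_t$, and $z^j_t(s,a)=\rho_t^j(s)\pi^j_t(a|s)$. Expectation under $\pi^j$ is denoted by $\mathbb E_j$.

Throughout, **every $\rho^j_t$ is a non-degenerate Gaussian**, and the common initial distribution $\rho_0$ is known.

Let $\phi^j_t$ be the vector of Hermite polynomials of degrees one and two, orthonormal under $\rho_t^j$. We measure the error of a Gaussian estimate $\tilde\rho^j_t$ by
$$\theta^j_t=\mathbb E_{s\sim\tilde\rho^j_t}[\phi^j_t(s)].$$
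When $|\theta|$ is below an absolute constant,
$$\mathrm{KL}(\tilde\rho\,\|\,\rho)\le C|\theta|^2,\qquad \Big|\log\frac{\tilde\rho}{\rho}-\theta\cdot\phi\Big|\le C|\theta|^2(1+|\phi|). \tag{1}$$
This is verified in Appendix A. We also use Gaussian hypercontractivity (Janson, 1997, Theorem 5.10): a polynomial $g$ of degree at most two satisfies $\|g\|_q\le(q-1)\|g\|_2$ for $q\ge2$.

The constants $c,C>0$ may change from line to line. They are absolute except in Sec. 4.3.

## 3. Forward Propagation of the State Distribution

### 3.1 The Estimator

A *profile* is a sequence with $c_0=1$ and $c_k\in[0,1]$, where $c_k$ is the weight given to data that are $k$ iterations old. Set $\tilde\rho_0^i=\rho_0$ and $\tilde z^j_t=\tilde\rho^j_t\pi^j_t$, and define
$$W^i_t(s,a)=\frac{\tilde z^i_t(s,a)}{\sum_{j\le i}c_{i-j}\,\tilde z^j_t(s,a)}. \tag{2}$$
The estimate $\tilde\rho^i_{t+1}$ is the Gaussian with the weighted mean and covariance of the sampled states $s_{t+1}$. A rollout of iteration $j\le i$ has weight $c_{i-j}W^i_t(s_t,a_t)$. Estimates from earlier iterations are stored and not recomputed.

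The *sliding window* is the profile $c_k=\mathbf 1\{k<K\}$. *Geometric forgetting* is $c_k=\gamma^k$ with $0<\gamma\le1$. The choice $\gamma=1$ gives the untruncated estimator of Akrour et al., and the sliding window gives its truncation.

We say that a profile has *memory* $K$ if
$$\sum_{k<n}c_k^{1/q}\le qK\quad\text{for all integers }q\ge1. \tag{3}$$
Any profile supported on $\{0,\dots,K-1\}$ has memory $K$. Geometric forgetting has memory $\sum_{k<n}\gamma^k$, as one sees by grouping the terms in blocks of $q$.

### 3.2 Linearization

Fix $i$ and $t$, and let
$$u_j=\frac{c_{i-j}z^j_t}{\sum_{l\le i}c_{i-l}z^l_t}$$
be the true share of iteration $j$ in the mixture. Let $\hat P^j$ be the empirical distribution of $(s_t,a_t,s_{t+1})$ at iteration $j$. Put $\hat P=\sum_{j\le i}c_{i-j}\hat P^j$ and $P=\mathbb E\hat P$. All policies share the same dynamics, so
$$P[u_jh]=c_{i-j}\,\mathbb E_j[h]\quad\text{for every }h(s_t,a_t,s_{t+1}). \tag{4}$$
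The estimator satisfies $\theta^i_{t+1}=\hat P[W^i_t\phi^i_{t+1}]/\hat P[W^i_t]$. Its linear part and its sampling noise are
$$(A_t\theta)^i=\mathbb E_i\Big[\Big(\theta^i\cdot\phi^i_t-\sum_{j\le i}u_j\,\theta^j\cdot\phi^j_t\Big)\phi^i_{t+1}\Big],\qquad \xi^i_t=\hat P[u_i\phi^i_{t+1}].$$
By (4), the noise has mean zero.

**Lemma 1.** *Let the profile have memory $K$, let $L\ge1$, and put $B=C(dKL)^C$. For each $(i,t)$ there is an event of probability at least $1-e^{-L}$ on which the following holds. If $\Delta=\max\{|\theta^j_t|:j\le i,\ c_{i-j}>0\}$ satisfies $\Delta+M^{-1/2}\le1/B$, then*
$$\big|\theta^i_{t+1}-(A_t\theta_t)^i-\xi^i_t\big|\le B(\Delta^2+1/M).$$

The proof is in Appendix A. The event does not involve the estimates, so the lemma applies even though the same rollouts are used at every time-step.

We call the solution of $\ell_0=0$, $\ell_{t+1}=A_t\ell_t+\xi_t$ the *linear response*.

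## 4. Exponential Instability of the Sliding Window

### 4.1 A Scalar Linear System

The state is scalar and the action is a pair $(a,b)$. For $0<\lambda\le1$, let
$$s_0\sim\mathcal N(0,1),\qquad s_{t+1}=\lambda s_t+\sqrt{1-\lambda^2}\,a_t,\qquad \pi^j_t=\mathcal N\big((0,m_j),I\big). \tag{5}$$
Every state distribution is $\mathcal N(0,1)$. For a step-size $\epsilon\ge0$, put $\nu=\sqrt{2\epsilon}$. We consider the *drifting* sequence $m_j=j\nu$ and the *alternating* sequence $m_j=(-1)^j\nu/2$. In both, the KL divergence between successive policies is exactly $\epsilon$.

The MOTO update generates both sequences when its quadratic Q-Function is the exact least-squares fit. Indeed, if the fit is linear in $b$ and constant in $(s,a)$, the update shifts the mean of $b$ uphill by $\nu$. The reward $b$ therefore gives the drifting sequence. The reward $b^4-6(1+\nu^2/4)b^2$ gives the alternating one, because its fit under $\mathcal N(m_j,1)$ has zero curvature and slope $-8m_j^3$.

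Take the sliding window and $i\ge K$. The shares $u_j$ depend only on $b$. The numbers
$$w_k=\mathbb E_i[u_{i-k}]=\mathbb E_{i-k}[u_i],\qquad 0\le k<K,$$
are positive, sum to one, and do not depend on $i$. Since $b$ is independent of the states,
$$(A_t\theta)^i=\begin{pmatrix}\lambda&0\\0&\lambda^2\end{pmatrix}\Big(\theta^i-\sum_{k<K}w_k\theta^{i-k}\Big).$$
The first coordinate of $\theta^i_t$ is the estimated mean. Each time-step thus applies a filter along the iteration index. Define
$$\hat w(\omega)=\sum_{k<K}w_ke^{-\mathrm ik\omega},\qquad S=1-\hat w,\qquad \Gamma=\max_\omega|S(\omega)|,\qquad r=\lambda\Gamma .$$
We also write $S$ for the corresponding convolution.

### 4.2 The Gain of One Time-Step

**Lemma 2.** *For the alternating sequence and every $\epsilon\ge0$:*

- *$\Gamma>1$ if $K\ge3$;*
- *$\Gamma^2\ge10/9$ if $K\ge5$;*
- *$\Gamma^2>1.58$ if $K$ exceeds an absolute constant.*

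*For the drifting sequence and $K\ge3$, we have $\Gamma\ge\sqrt{10/9}-K\sqrt{\epsilon/2}$.*

**Proof.** Let $D_h(\omega)=h^{-1}\sum_{k<h}e^{-\mathrm ik\omega}$. For $h\ge3$,
$$D_h\Big(\frac{\pi}{h-1}\Big)=-\mathrm i\alpha_h,\qquad \alpha_h=\frac1h\cot\frac{\pi}{2(h-1)}\in\Big[\frac13,1\Big].$$
The lower bound on $\alpha_h$ follows from $\tan x\le4x/\pi$ on $[0,\pi/4]$.

For the alternating sequence, $w_k$ depends only on the parity of $k$.

Let $K$ be odd and $\omega=\pi/(K-1)$. The symmetry $w_k=w_{K-1-k}$ gives $\hat w(\omega)=-\mathrm i\alpha$ with $\alpha=\sum_kw_k\sin k\omega>0$. Hence $\Gamma^2\ge1+\alpha^2>1$. Now let $K\ge5$. The average of $\sin k\omega$ over even $k$ is $\alpha_{(K+1)/2}$. Its average over odd $k$ is a midpoint sum of a concave function, so it is at least $2/\pi$. As $\alpha$ is a convex combination of these two averages, $\alpha\ge1/3$.

Let $K$ be even, and let $y\in(0,1)$ be the total weight of the odd lags. Then
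$$\hat w(\omega)=D_{K/2}(2\omega)\,(1-y+ye^{-\mathrm i\omega}).$$
For $K=4$ the real part is $\cos\omega\,((1-y)\cos\omega+y\cos2\omega)$. This is negative just below $\omega=\pi/2$, so $\Gamma>1$. For $K\ge6$, take $\omega=\pi/(K-2)$ and $\alpha=\alpha_{K/2}$. Then
$$|S(\omega)|^2=1+\alpha^2+2\alpha y\big(\sin\omega-\alpha(1-y)(1-\cos\omega)\big)\ge1+\alpha^2\ge10/9.$$

As $K\to\infty$, the distribution of $k/K$ under $w$ tends to the uniform distribution on $[0,1]$, uniformly in $\epsilon$. Therefore
$$|S(4/K)|^2\to1-\tfrac12\sin4+\tfrac18(1-\cos4)=1.585\ldots$$

For the drifting sequence, let $\bar z$ be the average of the $z^j_t$ in the window. Each share has mean $1/K$ under $\bar z$. Pinsker's inequality then gives
$$\sum_k|w_k-1/K|\le\int|z^i_t-\bar z|\le\frac1K\sum_{k<K}k\nu\le K\nu/2 .$$
The claim follows by comparing $\hat w$ with $D_K$ at $\omega=\pi/(K-1)$. ∎

For the alternating sequence, every $K\ge3$ and every $\epsilon$ thus admit a $\lambda<1$ with $r>1$. When $K\ge5$, any $\lambda\ge0.95$ will do.

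### 4.3 The Number of Rollouts

Assume $r>1$. In this subsection constants may depend on $K$, $\lambda$ and $\epsilon$, but not on $M$, $n$, $t$ or $T$. Let $\|\cdot\|$ be the $L^2$ norm for $d\omega/2\pi$, and put
$$h_t=\lambda^t\|S^t\|,\qquad \sigma_t=h_t/\sqrt M.$$

Near a maximizer $\omega^*$ we have $|S|^2\ge\Gamma^2(1-C(\omega-\omega^*)^2)$, which we integrate over an interval of length $c/\sqrt t$ to bound $h_t$ from below. By Cauchy–Schwarz the ratios $h_{t+1}/h_t$ are non-decreasing, and their limit is $r$. For $t\ge1$ and $0\le\tau\le t$, these facts give
$$c\,r^tt^{-1/4}\le h_t\le r^t,\qquad h_t\le r\,h_{t-1},\qquad h_\tau\le C\,h_t\,r^{-7(t-\tau)/8}. \tag{6}$$

The recursion for $\theta^n_t$ involves only the *cone* of pairs $(j,\tau)$ with $\tau\le t$ and $n-(K-1)(t-\tau)\le j\le n$. If $n\ge Kt$, every update in this cone uses a full window. We first control the linear response there.

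**Lemma 3.** *Let $n\ge Kt$. In the cone of $(n,t)$ we have $\mathbb E|\ell^j_\tau|^2\le C\sigma_\tau^2$. If also $h_t\ge2$ and $M\ge C$, the first coordinate of $\ell^n_t$ has absolute value at least $\sigma_t/10$ with probability at least $3/4$.*

**Proof.** The variable $\ell^j_\tau$ is an average of $M$ independent copies of the response obtained with one rollout per iteration. So consider $M=1$.

At a fixed time-step, the variables $\xi^i$ are centered with bounded fourth moments. Those whose indices lie in one residue class modulo $K$ are independent. In each coordinate the convolution kernel of $A^m$ has Euclidean norm at most $h_m$. Hence $(A^m\xi)^j$ has $L^4$ norm at most $Ch_m$. Summing over $m<\tau$ and using (6), $\ell^j_\tau$ has $L^4$ norm at most $Ch_\tau$. This proves the first claim.

Still with $M=1$, let $e^j$ be the state $s_1$ at iteration $j$. The conditional mean of the first coordinate of $\xi_\tau$ given $e$ is $\lambda^\tau(I-S)e$. That of $\ell_t$ is therefore
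$$\sum_{\tau<t}(\lambda S)^{t-1-\tau}\lambda^\tau(I-S)e=\lambda^{t-1}(I-S^t)e .$$
So the first coordinate of $\ell^n_t$ has standard deviation at least $\lambda^{t-1}\|1-S^t\|\ge h_t-1\ge h_t/2$.

Its $L^4$ norm is at most $Ch_t$. By the Berry–Esseen theorem, for general $M$ the probability in question is at least $\Pr(|\mathcal N(0,1)|\ge1/5)-C/\sqrt M\ge3/4$. ∎

The next lemma shows that the actual estimator follows the linear response until the error has constant size.

**Lemma 4.** *There is a constant $\sigma_*>0$ with the following property. If $n\ge Kt$ and $\sigma_t\le\sigma_*$, then with probability at least $4/5$,*
$$\max_{\tau\le t}|\theta^n_\tau|\le C\sigma_t,\qquad|\theta^n_t-\ell^n_t|\le C\sigma_t^2 .$$

**Proof.** Put $y_\tau=\Lambda\sigma_tr^{-3(t-\tau)/4}$ for a large constant $\Lambda$. The cone has at most $K(m+1)$ points at depth $m=t-\tau$. By Lemma 3, (6) and Chebyshev's inequality, $|\ell^j_\tau|\le y_\tau$ throughout the cone, except with probability
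$$C\Lambda^{-2}\sum_m(m+1)r^{-m/4}\le1/10.$$

Apply Lemma 1 with $L=L_0+m$ to each update that produces a point of depth $m$. For a large constant $L_0$, these events all hold except with probability $1/10$. The corresponding factors $B_m$ grow polynomially in $m$.

We show by induction on $\tau$ that $|\theta^j_\tau|\le2y_\tau$ in the cone. This holds at $\tau=0$. Suppose that it holds before time-step $\tau$. By (6), $M^{-1/2}\le Cy_0$. Also $\sup_mB_mr^{-3m/4}$ is finite. So, for small $\sigma_*$, the hypothesis of Lemma 1 holds for every update up to time-step $\tau$, and the remainder created at depth $m$ is at most $CB_m\sigma_t^2r^{-3m/2}$.

The kernel of $A^k$ has at most $Kk+1$ entries, so its $\ell^1$ norm is at most $C\sqrt{Kk+1}\,r^k$. A remainder created at depth $m$ reaches time-step $\tau$ after $k=m-(t-\tau)$ steps. Therefore
$$|\theta^j_\tau-\ell^j_\tau|\le C\sigma_t^2\,r^{-(t-\tau)}\sum_{m\ge0}\sqrt{Km+1}\,B_m\,r^{-m/2}\le C\sigma_t\,y_\tau .$$
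For small $\sigma_*$ this is at most $y_\tau$, which closes the induction. The case $\tau=t$ gives the second claim. ∎

Combining the two lemmas yields the number of rollouts. Let
$$\mathcal E=\max_{t\le T}\mathrm{KL}(\tilde\rho^n_t\,\|\,\rho^n_t).$$

**Theorem 5.** *Consider system (5) with the drifting or the alternating sequence and the sliding window of length $K$. Suppose that $r=\lambda\Gamma>1$. There are constants $\eta,C>0$, depending only on $K,\lambda,\epsilon$, such that for all $T\ge1$ and $n\ge KT$:*

1. *If $2\le M\le r^{2T}/\sqrt T$, then $\mathcal E\ge\eta$ with probability at least $1/2$.*
2. *If $M\ge Cr^{2T}$, then $\mathcal E\le Cr^{2T}/M$ with probability at least $4/5$.*

**Proof.** Part 2 follows from Lemma 4 with $t=T$, together with (1) and (6).

For part 1, (6) gives $\sigma_T\ge c$. Decrease $\sigma_*$ so that $\sigma_*\le c$ and $C\sigma_*\le1/20$, where $C$ is the constant of Lemma 4.

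Suppose first that $M\ge M_0$ for a large constant $M_0$, so that $\sigma_0<\sigma_*$. Let $t<T$ be the first index with $\sigma_{t+1}\ge\sigma_*$. Then $\sigma_*/r\le\sigma_t<\sigma_*$, and $h_t\ge\sigma_*\sqrt{M_0}/r\ge2$. By Lemmas 3 and 4, with probability at least $3/4-1/5$ the mean $\tilde\mu$ of $\tilde\rho^n_t$ satisfies
$$|\tilde\mu|\ge\sigma_t/10-C\sigma_t^2\ge\sigma_*/(20r).$$
The KL divergence is at least $\tilde\mu^2/2$.

If $M<M_0$, consider $t=1$. The weights depend only on the actions $b_0$. Given these, the estimated mean is a centered Gaussian of variance at least $1/(KM_0)$. The claim follows after decreasing $\eta$. ∎

Ignoring the old rollouts altogether gives $\mathcal E=O(\log T/M)$ on this system once $M\ge C\log T$. Reuse through a sliding window thus turns a logarithmic requirement into an exponential one. Equivalently, with $M$ rollouts the error reaches a constant size within $O(\log M)$ time-steps.

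## 5. A Limit on the Benefit of Sample Reuse

One may hope that a better profile retains the $K$-fold variance reduction that motivates reuse. We test this where reuse should be easiest, on system (5) with $\lambda=1$ and $\epsilon=0$. The state never moves and all policies coincide.

Let $V_t$ be the asymptotic variance, as $M\to\infty$, of $\sqrt M$ times the mean of $\tilde\rho^n_t$. Using only the current rollouts gives variance $1$. Pooling $K$ iterations gives $1/K$.

**Theorem 6.** *On this system, for every profile supported on $\{0,\dots,K-1\}$ and all $t\ge1$ and $n\ge Kt$,*
$$V_t\ge1-e^{-t/K}.$$
*For an arbitrary profile and any $n$, we have $V_t\ge(1-e^{-t/\kappa})^2$, where $\kappa=\sum_{k<n}c_k$.*

**Proof.** Let $e^j$ be the sample mean of the states at iteration $j$. Let $H$ be the lower triangular matrix with $H_{ij}=c_{i-j}/\sum_{k<i}c_k$. In the first coordinate, $A_t=I-H$ and $\xi_t=He$. Hence $\ell_t=(I-(I-H)^t)e$.

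For fixed $n$ and $t$, Lemma 1 gives $\theta_t-\ell_t=O_P(1/M)$. So $V_t$ is the squared norm of row $n$ of $I-(I-H)^t$. The diagonal entry of this row is $1-(1-1/\kappa)^t$, which proves the second claim.

For the first claim we may assume $K\ge2$. Put $N=(K-1)t$ and index the row by the lag $k\in\{0,\dots,N\}$. It equals $\mathbf 1_{\{0\}}-v$, where $v$ lists the coefficients of the polynomial
$$\Big(1-\frac1\kappa\sum_kc_kx^k\Big)^t .$$
This polynomial has a zero of order at least $t$ at $x=1$. Thus $v$ is orthogonal to every polynomial in $k$ of degree less than $t$. It follows that $V_t$ is at least the squared norm of the projection of $\mathbf 1_{\{0\}}$ onto those polynomials.

The orthonormal discrete Chebyshev polynomials on $\{0,\dots,N\}$ satisfy (Szegő, 1975, Sec. 2.8)
$$p_l(0)^2=\frac{(2l+1)\,(N!)^2}{(N-l)!\,(N+l+1)!}.$$
This equals $\Pi_l-\Pi_{l+1}$, where $\Pi_l=\prod_{j=1}^l\big(1-\frac{2j-1}{N+j}\big)$. Therefore
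$$V_t\ge\sum_{l<t}p_l(0)^2=1-\Pi_t\ge1-\exp\Big(-\frac{t^2}{N+t}\Big)=1-e^{-t/K}.\qquad∎$$

After $t$ steps the estimator reproduces exactly any polynomial trend of degree below $t$ in the batch means, and it pays the variance of doing so. The gain from reuse is at most $1+K/t$.

## 6. Stable Forward Propagation

We return to arbitrary dynamics and policies with Gaussian state distributions. No bound on the KL divergence between successive policies is needed.

### 6.1 Geometric Forgetting

Let $c_k=\gamma^k$ and $K=\sum_{k<n}\gamma^k$. For $m\le n$, define $\|\theta\|_m^2=\sum_{i\le m}\gamma^{m-i}|\theta^i|^2$.

**Lemma 7.** *For all $m$, $t$ and $\theta$, we have $\|A_t\theta\|_m^2\le\big(1-\frac1{81K}\big)\|\theta\|^2_m$.*

**Proof.** At a fixed state-action pair, put
$$y_j=\gamma^{-j}z^j_t,\qquad Y_i=\sum_{j\le i}y_j,\qquad f_j=\theta^j\cdot\phi^j_t,\qquad\bar f_i=\frac1{Y_i}\sum_{j\le i}y_jf_j .$$
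The shares used at iteration $i$ are $y_j/Y_i$. This is where the geometric form of the profile enters. It follows that $(A_t\theta)^i=\mathbb E_i[(f_i-\bar f_i)\phi^i_{t+1}]$, which vanishes for $i=1$.

Write $v_i=y_i/Y_i$. For $i\ge2$, the update formula for a weighted variance reads
$$y_if_i^2+Y_{i-1}\bar f_{i-1}^2-Y_i\bar f_i^2=y_i\frac{(f_i-\bar f_i)^2}{1-v_i}.$$
Sum over $2\le i\le m$, multiply by $\gamma^m$, and integrate over state-action pairs. This gives
$$\sum_{i=2}^m\gamma^{m-i}\,\mathbb E_i\frac{(f_i-\bar f_i)^2}{1-v_i}\le\|\theta\|_m^2. \tag{7}$$

Let $g$ be the inner product of $\phi^i_{t+1}$ with a unit vector. Then $\mathbb E_ig^2=1$ and $\mathbb E_ig^4\le81$, so Hölder's inequality gives $\mathbb E_i|g|\ge1/9$. Moreover $\mathbb E_i[1/v_i]=\sum_{j\le i}\gamma^{i-j}\le K$. Two applications of Cauchy–Schwarz yield
$$\mathbb E_i[v_ig^2]\ge\frac1{81K},\qquad\big(\mathbb E_i[(f_i-\bar f_i)g]\big)^2\le\Big(1-\frac1{81K}\Big)\mathbb E_i\frac{(f_i-\bar f_i)^2}{1-v_i}.$$
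Take the supremum over $g$ and apply (7). ∎

**Theorem 8.** *Let the policies be fixed in advance and all state distributions be non-degenerate Gaussians. Use geometric forgetting with $0<\gamma\le1$ and $K=\sum_{k<n}\gamma^k$. Let $0<\delta<1$ and $L=\log(3dnT/\delta)$. If $M\ge C(dKL)^C$, then with probability at least $1-\delta$,*
$$\max_{i\le n,\ t\le T}\mathrm{KL}(\tilde\rho^i_t\,\|\,\rho^i_t)\le\frac{C\,d^2K^3L}{M}.$$

**Proof.** Let $g$ be a coordinate of $\phi^i_{t+1}$. The corresponding coordinate of $M\xi^i_t$ is a sum of independent terms $c_{i-j}u_ig$ with total mean zero. By (4), their $q$-th absolute moments sum to at most $M\,\mathbb E_i|g|^q\le Mq!\,e^q$ for every integer $q\ge2$.

There are at most $2d^2$ coordinates. Bernstein's inequality and a union bound give $|\xi^i_t|\le Cd\sqrt{L/M}$ for all $(i,t)$, except with probability $\delta/2$. The events of Lemma 1 all hold except with probability $\delta/3$.

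Let $R_t=\max_m\|\theta_t\|_m$, which dominates every $|\theta^i_t|$. As long as $R_t+M^{-1/2}\le1/B$, Lemmas 1 and 7 give
$$R_{t+1}\le\Big(1-\frac1{162K}\Big)R_t+\sqrt K\Big(Cd\sqrt{L/M}+B(R_t^2+1/M)\Big).$$
Put $R_*=C'dK^{3/2}\sqrt{L/M}$ for a large constant $C'$. The assumption on $M$ ensures that $R_*+M^{-1/2}\le1/B$ and $B(R_*^2+1/M)\le d\sqrt{L/M}$. Since $R_0=0$, induction gives $R_t\le R_*$ for all $t$. We conclude with (1). ∎

Theorem 8 applies to system (5). Replacing a window of length $K$ by the decay $\gamma=1-1/K$ therefore lowers the requirement there from exponential to polylogarithmic in $T$, when $n$ is polynomial in $T$. The bound is no better than the error without reuse. By Theorem 6, no substantial improvement on that error is possible at late time-steps.

### 6.2 Refreshing the Stored Estimates

The window can also be kept, provided the stored estimates are discarded. At each iteration, propagate the estimates of all $K$ policies in the window together from $t=0$. Each fit uses the rollouts of the whole window, and the denominator in (2) sums over the whole window. This takes $K$ fits per time-step instead of one.

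**Proposition 9.** *Let the policies be fixed in advance and all state distributions be non-degenerate Gaussians. Let $0<\delta<1$, $L=\log(3dKT/\delta)$ and $M\ge C(dKTL)^C$. With probability at least $1-\delta$, all refreshed estimates of a given window have KL error at most $Cd^2KT^2L/M$. If the $K$ policies coincide, the estimates at every $t\ge1$ equal the maximum-likelihood fit to all $KM$ rollouts.*

**Proof.** The proofs of Lemma 1 and of the bound on $\xi^i_t$ do not use the order of the iterations, so they apply to each member of the window.

Let $f_j=\theta^j\cdot\phi_t^j$ and $\bar f=\sum_jz^j_tf_j/\sum_jz^j_t$. Pointwise, $\sum_jz^j_t(f_j-\bar f)^2\le\sum_jz^j_tf_j^2$. By Bessel's inequality, $A_t$ does not increase $R=(\sum_j|\theta^j|^2)^{1/2}$. The induction of Theorem 8, without the contraction factor, gives $R_t\le Ctd\sqrt{KL/M}$.

If the policies coincide, the $K$ estimates coincide at every time-step by induction. All weights are then equal. ∎

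## 7. Related Work

The weights (2) are the balance heuristic of Veach and Guibas (1995). With exact densities, Owen and Zhou (2000) show that mixture sampling with control variates is never much worse than sampling from one component. Montenegro et al. (2026) study balance-heuristic reuse over a window of past policies in proximal policy optimization, where the action densities are known. In neither setting does the estimator produce its own future denominators.

Forward recursions for state distributions are central to off-policy evaluation. Xie et al. (2019) obtain errors polynomial in the horizon for finite state spaces. Huang et al. (2023) fit occupancy ratios stage by stage in low-rank models. The closest positive result is that of van der Laan and Kallus (2026). They prove that a KL-projected recursion contracts in discounted problems as soon as the true ratio is realizable. Their recursion fits a ratio relative to one fixed data distribution. Theorem 5 shows that realizability, even with bounded weights, does not give stability once that distribution is replaced by a window of stored estimates. Theorem 8 restores stability without discounting the rewards or assuming that the dynamics mix. Li and Jiang (2026) exhibit a different exponential sensitivity in recursive moment matching, where smaller weights at one stage can force much larger weights later.

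The linear mechanism of Sec. 4 is known in other fields. The filter $1-(1-\hat w)^t$ iterates the twicing of Tukey (1977), and Cornillon et al. (2008) showed that such iterations can diverge for kernels that are not positive definite. Amplification along a chain of identical filters is the string instability of vehicle platoons (Seiler et al., 2004). Lemma 4 adapts the usual bootstrap from linear to non-linear instability (Guo and Strauss, 1995) to sampling noise. The identity behind (7) is the weighted variance update (West, 1979). For equal weights it gives the theorem of Brown et al. (1965) that the identity minus the Cesàro operator is a contraction. To our knowledge, the sample complexity of the recursion (2) has not been analyzed before.

## 8. Conclusion

We analyzed the forward propagation proposed for MOTO when state distributions are Gaussian and policies are fixed in advance. With a sliding window of length at least three, it can require exponentially many rollouts on a stable scalar linear system. On a static system, no profile keeps the benefit of reuse much beyond a number of time-steps equal to its memory. Geometric forgetting removes the instability for all dynamics with Gaussian state distributions. Refreshing the estimates also removes it, and recovers full pooling when the policies coincide.

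Two questions remain open. Our upper bounds do not cover policies computed from the same rollouts that are reused. We also do not describe the error after it leaves the linear regime, so Theorem 5 establishes an error of constant size rather than a complete collapse of the weights.

## Appendix A. Linearization of One Step

**Proof of (1).** In coordinates where $\rho=\mathcal N(0,I)$, write $\tilde\rho=\mathcal N(\mu,\Sigma)$ and $E=\Sigma+\mu\mu^\top-I$. Then
$$|\theta|^2=|\mu|^2+\tfrac12\|E\|_F^2,\qquad\theta\cdot\phi(x)=\mu^\top x+\tfrac12(x^\top Ex-\operatorname{tr}E).$$
With $E'=I-\Sigma^{-1}$,
$$\log\frac{\tilde\rho}{\rho}(x)=\mu^\top\Sigma^{-1}x+\tfrac12(x^\top E'x-\operatorname{tr}E')+\tfrac12\big(\operatorname{tr}E'-\log\det\Sigma-\mu^\top\Sigma^{-1}\mu\big).$$
For small $|\theta|$, the quantities $\|E'-E\|_F$, $|\Sigma^{-1}\mu-\mu|$ and the last bracket are all $O(|\theta|^2)$. This gives the second bound. The first follows from $2\,\mathrm{KL}=|\mu|^2+\operatorname{tr}(\Sigma-I)-\log\det\Sigma$. ∎

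**Proof of Lemma 1.** Write $\Phi=(1,\phi^i_{t+1})$, $\psi'=1+|\phi^i_{t+1}|$ and $\psi_j=1+|\phi^j_t|$. In whitened coordinates, $|\phi(x)|^2=(|x|^4+d)/2$. So each of these functions $\psi$ satisfies, under its own Gaussian,
$$\mathbb Ee^{\psi/4d}\le3,\qquad\|\psi\|_q\le Cqd .$$
Put $q=\lceil L\rceil+2$. The measures $\hat P$ and $P$ have mass at most $K$. Below, $B_1$ denotes a quantity of the form $C(dKq)^C$ that may change from line to line.

*Step 1: sampling errors.* Let $h$ take values in a Euclidean space. Apply the Marcinkiewicz–Zygmund inequality within each iteration, then Minkowski's and Hölder's inequalities across iterations. This gives
$$\big(\mathbb E|(\hat P-P)h|^q\big)^{1/q}\le CK\sqrt{q/M}\,(P|h|^q)^{1/q}.$$
For $h_j=u_iu_j\Phi(\phi^j_t)^\top$, Cauchy–Schwarz and (4) give
$$P|h_j|^q\le\big(P[u_i\psi'^{2q}]\,P[u_j\psi_j^{2q}]\big)^{1/2}\le c_{i-j}^{1/2}(Cqd)^{2q}.$$
The functions $u_i\Phi$ and $u_i\Phi(\phi^i_t)^\top$ obey the same bound with $c_0=1$. Sum over all these functions using (3), and apply Markov's inequality. Except with probability $e^{-q}$, the norms of their deviations $(\hat P-P)h$ sum to at most $B_1/\sqrt M$.

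*Step 2: envelopes.* By (4) and Markov's inequality, except with probability $2e^{-q}$,
$$\hat P\Big[\sum_ju_je^{\psi_j/4d}\Big]\le3Ke^q,\qquad\hat P[u_ie^{\psi'/4d}]\le3e^q .$$
Let $\beta=1/(88dq)$ and $G=\sum_ju_je^{2\beta\psi_j}\ge1$. Jensen's inequality gives $G^{11q}\le\sum_ju_je^{\psi_j/4d}$. Also $\psi'^2\le C(dq)^2e^{\psi'/4dq}$. Hölder's inequality then yields
$$\hat P[G^{11}]\le CK,\qquad\hat P[u_i\psi'^2]\le CK(dq)^2. \tag{8}$$
Steps 1 and 2 fail with total probability at most $3e^{-q}\le e^{-L}$. The rest of the proof is deterministic.

*Step 3: expansion of the weights.* Let $f_j=\log(\tilde\rho^j_t/\rho^j_t)$, and for $x\in[0,1]$ set
$$F(x)=u_ie^{xf_i},\qquad N(x)=\sum_ju_je^{xf_j}.$$
Then $W^i_t=F(1)/N(1)$. By (1), $|f_j|\le\zeta\beta\psi_j/2$ with $\zeta=C\Delta/\beta$, and $\zeta\le1$ by the hypothesis on $\Delta$. For $k=0,1,2$ it follows that
$$|F^{(k)}|\le2\zeta^ku_ie^{\beta\psi_i}\le2\zeta^k\sqrt{u_iG},\qquad|N^{(k)}|\le2\zeta^kG .$$
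Jensen's inequality gives $1/N\le\sum_ju_je^{-xf_j}\le G$. Hence $|(F/N)''|\le C\zeta^2\sqrt{u_i}\,G^{11/2}$.

Apply Taylor's formula at $x=0$, and use (1) to replace $f_j$ by $\theta^j_t\cdot\phi^j_t$ in the linear term. This gives
$$\Big|W^i_t-u_i\Big(1+\theta^i_t\cdot\phi^i_t-\sum_ju_j\,\theta^j_t\cdot\phi^j_t\Big)\Big|\le C\zeta^2\sqrt{u_i}\,G^{11/2}.$$
By Cauchy–Schwarz and (8), this remainder contributes at most $B_1\Delta^2$ to $\hat P[W^i_t\Phi]$.

*Step 4: normalization.* By Step 1, replacing $\hat P$ by $P$ in the linear term costs at most $B_1\Delta/\sqrt M$. By (4) and Cauchy–Schwarz, the linear term under $P$ has norm at most $B_1\Delta$. Since $P[u_i\Phi]=(1,0)$, we obtain
$$\hat P[W^i_t\phi^i_{t+1}]=\xi^i_t+(A_t\theta_t)^i+O\big(B_1(\Delta^2+1/M)\big),$$
$$\hat P[W^i_t]=1+O\big(B_1(\Delta+M^{-1/2})\big).$$
The first expression has norm $O(B_1(\Delta+M^{-1/2}))$. Dividing it by the second proves the lemma, for $B$ a large enough multiple of $B_1^2$. ∎
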